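# Cost Sharing Security Information with Constant-Competitive Total Delay and Social Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ agents shares the cost of a piece of security information, and those who do not pay receive it late. We ask whether a prior-free, exactly budget balanced mechanism can keep the aggregate harm close to that of the best release deadline chosen in hindsight. We give a mechanism, strategy-proof in expectation, whose expected total delay is within a factor $44$ of every deadline outcome with at least two payers and one free rider. The construction gives a factor $88$ for any given symmetric norm of the delays. In contrast, every lottery over deterministic strategy-proof mechanisms loses a factor $\Omega(n)$ in total delay. When no valuation exceeds the cost, a second mechanism has expected social cost within a constant factor of the best deadline on every profile, while serial cost sharing can lose a factor $\Omega(\log n)$. Under every i.i.d. prior on $[0,1]$, the two mechanisms are within a factor $O(1/\varepsilon)$ of the best Bayesian mechanism that must raise $1+\varepsilon$ times the cost, up to an additive constant for total delay.

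**Keywords:** Mechanism design · Cost sharing · Bug bounty · Competitive analysis

## 1 Introduction

A newly discovered software vulnerability is expensive to buy and free to copy. A non-profit broker who buys one would like to protect all of its members at once, but then no member has a reason to contribute. Guo, Yang and Babar [8] proposed to finance the purchase with time: some members split the cost and learn about the bug immediately, and the rest learn about it at a deadline.

Choosing the deadline is a trade-off. An early deadline shortens each wait. It also makes paying less attractive, so more members wait. The longest wait ignores this second effect, while the total delay and the social welfare depend on both.

The group-based mechanism of [8] is competitive for the longest wait. For total delay, its constant guarantee needs at least half of the agents to be free riders. It is also measured against the *shortest* deadline, whose total delay can be $\Omega(n)$ times that of the best deadline. Welfare, which motivates the model, is not analysed there.

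We obtain constant guarantees against the best deadline for both objectives. We work under the constraints of [8]: strategy-proofness in expectation, individual rationality, and exact budget balance in every realization.

- **A barrier (Theorem 1).** If only one free rider is guaranteed, every lottery over deterministic mechanisms has total delay ratio $\Omega(n)$. This class contains the mechanism of [8].
- **Total delay and all symmetric norms (Theorem 2, Corollary 1).** A mechanism outside that class has ratio $44$ against every deadline outcome with at least two payers and one free rider. For any given symmetric norm, the ratio is $88$. Valuations may be unbounded, and the payers may be only just able to afford the bug.
- **Social cost (Theorem 3).** If no valuation exceeds the cost, a second mechanism has a constant ratio for social cost on every profile. The constant is large.
- **Priors (Theorem 4).** For every $n$ and every i.i.d. prior on $[0,1]$, the same mechanisms are within a factor $O(1/\varepsilon)$ of the best Bayesian mechanism that must raise $1+\varepsilon$ times the cost. For total delay there is an additive constant, which disappears if the prior puts mass at least $1/n$ on zero. On such priors the factor $1/\varepsilon$ is unavoidable.

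The main difficulty is that exact budget balance is rigid. A deterministic mechanism that buys a barely affordable bug is forced to keep the same prices when the agents become much richer. We loosen this constraint by declining to buy with a small probability that falls as the reports rise. An agent who raises her report then creates extra expected time, which can be sold back to her. An exponential purchase probability creates enough of it, and the forgone purchases cost only a constant times the benchmark.

## 2 Related Research

Guo, Yang and Babar [8] introduced the model, the benchmark CSOD (cost sharing with the shortest feasible deadline), and the mechanism GCSOD. For valuations at most $1$, GCSOD is $4$-competitive in maximum delay and $4n/J$-competitive in total delay, where $J\ge1$ is the number of free riders under CSOD. The extended paper [7] uses the same prior-free mechanism. It also shows that a deadline tuned to a known smooth prior is asymptotically optimal as $n\to\infty$. We adapt its delay-to-payment lower bound in Section 6.

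Serial cost sharing is due to Moulin [10]. The largest-coalition argument in our Lemma 2 is that of Moulin and Shenker [11]. Roughgarden and Sundararajan [13] introduced the social cost objective, for which serial cost sharing is within $O(\log n)$ of the first best. This is optimal among truthful cost-recovering mechanisms [3], and a logarithmic loss persists in Bayesian settings [5]. Those lower bounds use instances on which every single price is bad. They leave open whether a mechanism can do well whenever a good deadline exists.

Our benchmarks follow the tradition of competitive auctions [4] and money burning [9]. Running a cost sharing procedure with a random target near the optimum is an idea of Goldberg and Hartline [6]. Treating payments as the primary variables, as in Lemma 1, is Myerson's identity [12] read backwards, and it is also used in [1]. Dobzinski and Dughmi [2] separated truthfulness in expectation from universal truthfulness for polynomial-time mechanisms. Our separation comes from budget balance and involves no computational restriction.

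## 3 Model Description

There are $n\ge2$ agents and one bug, with cost $1$ and life cycle $[0,1]$. Agent $i$ has type $v_i\ge0$. If she receives the bug at time $t_i$, her utility is $(1-t_i)v_i$ minus her payment. We rank the agents so that $v_{(1)}\ge\dots\ge v_{(n)}$.

A randomized mechanism is **valid** if it meets the constraints of [8]:

- *Strategy-proofness:* truthful reporting maximizes each agent's expected utility, whatever the others report.
- *Individual rationality:* that expected utility is nonnegative.
- *Ex post budget balance:* in every realization, either the bug is bought and the payments sum to $1$, or nobody pays and every $t_i=1$.

A mechanism is **universally truthful** if it is a fixed lottery over valid deterministic mechanisms.

Our objectives are
$$\text{Sum-Delay}=\sum_i t_i,\qquad \text{Social-Cost}=\mathbf 1[\text{bought}]+\sum_i v_it_i .$$
Social-Cost equals $\sum_i v_i$ minus the social welfare. We also consider $\|t\|$ for any *symmetric norm*, meaning a norm invariant under permutations and sign changes. Examples are Sum-Delay, Max-Delay and all $\ell_p$ norms.

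We will design expected payments first and derive the release times from them. Suppose we are given a purchase probability $q(v)$ and expected payments $p_i(v)\ge0$ with $\sum_ip_i(v)=q(v)$. Fix $i$ and $v_{-i}$, and write $p(z)$ and $q(z)$ for $p_i$ and $q$ when $i$ reports $z$. Assume that $p$ vanishes near $0$, and put $M(0)=0$ and
$$M(z)=\frac{p(z)}z+\int_0^z\frac{p(u)}{u^2}\,du .$$
This is the expected time that must be sold to the agent in order to collect $p(z)$. It is linear and monotone in the function $p$. A step $c\cdot\mathbf 1[u\ge\tau]$ in $p$ contributes $c/\tau$ to $M(z)$ if $z\ge\tau$, and nothing otherwise.

**Lemma 1.** *Suppose that for all $i$ and $v_{-i}$, the function $p$ is nondecreasing and $M(z)\le q(z)$ for all $z$. Let*
$$x_i=M(v_i)+\inf_z\,\bigl(q(z)-M(z)\bigr).$$
*Buy the bug with probability $q(v)$. If it is bought, charge agent $i$ the amount $p_i(v)/q(v)$ and release to her at time $1-x_i/q(v)$. This mechanism is valid, and it is individually rational in every realization.*

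*Proof.* We have $M(v_i)\le x_i\le q(v)$, so the release times lie in $[0,1]$ and $v_ix_i\ge p_i(v)$. Budget balance is immediate. Agent $i$ receives expected time $x_i$ and pays $p_i(v)$ in expectation. For $z<z'$,
$$M(z')-M(z)=\frac{p(z')-p(z)}{z'}+\int_z^{z'}\frac{p(u)-p(z)}{u^2}\,du. \tag{1}$$
Hence $z\,(M(z')-M(z))\le p(z')-p(z)\le z'(M(z')-M(z))$. The infimum in $x_i$ does not depend on $v_i$, so these are exactly the strategy-proofness constraints. ∎

## 4 Prior-Free Settings

**Definition 1.** A *deadline outcome* consists of a number of payers $k\ge1$ and a deadline $d\le1$ with $kv_{(k)}d\ge1$. The top $k$ agents each pay $1/k$ and receive the bug at time $0$. The other agents are free riders and receive it at time $d$.

Serial cost sharing (CS) uses $d=1$, and CSOD uses the smallest possible $d$. Both then take the largest possible $k$. Neither buys if there is no deadline outcome.

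**Example 1.** Let $n\ge4$ be even. Suppose $n/2$ agents have type $1$, another $n/2-1$ have type $1/2$, and one has type $0$. CSOD uses $d=2/n$ and has Sum-Delay $1$. CS also has Sum-Delay $1$. The deadline $2/(n-1)$ has Sum-Delay only $2/(n-1)$.

We first show that the bound $4n/J$ of [8] is optimal within its class, up to a constant factor, when $J\le n/2$.

**Theorem 1.** *Let $1\le J\le n-3$. Suppose a universally truthful mechanism is $\alpha$-competitive in Sum-Delay against CSOD on all profiles in $[0,1]^n$ where CSOD has at least $J$ free riders. Then*
$$\alpha\ge\frac{n-J-1}{2J+1}.$$

*Proof.* Let $a=1/(n-J)$. In profile $u$, the first $n-J$ agents have type $a$ and the rest have type $0$. Consider a valid deterministic mechanism that buys at $u$. Raise the types of a subset $R$ of the first $n-J$ agents to $1$. We claim that each of the first $n-J$ agents pays $a$ and receives the bug at time $0$.

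For $R=\emptyset$, this is forced by individual rationality and budget balance. For larger $R$ we use induction. Compare with $R\setminus\{i\}$, for each $i\in R$. By strategy-proofness, agent $i$ still has time $0$ and payment $a$. So the bug is bought, and the remaining cost equals the total type of the remaining agents. Individual rationality then gives the claim.

Take $R=\{2,\dots,n-J\}$. Agent 1 has utility $0$. If she reports $0$, her payment is at most $0$, so strategy-proofness forces $t_1=1$. Call this last profile $u'$.

CSOD has Sum-Delay $J$ at $u$ and $(J+1)/(n-J-1)$ at $u'$. If the lottery buys at $u$ with probability $\sigma$, then
$$(1-\sigma)n\le\alpha J\qquad\text{and}\qquad\sigma\le\alpha\,\frac{J+1}{n-J-1}.$$
Adding the resulting bounds on $1-\sigma$ and $\sigma$ proves the theorem. ∎

One free rider is needed even for general valid mechanisms. A finite ratio at $(1/n,\dots,1/n)$ requires zero delay there. The same induction, applied to expected times and payments, then gives ratio at least $n-1$ at $(0,1,\dots,1)$.

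Both of our mechanisms use a family of cost sharing procedures indexed by a *level* $y$, which is the amount of harm we are willing to tolerate.

**Definition 2.** A *deadline rule* assigns a deadline $D(S,y)\in(0,1]$ to each nonempty set $S$ of agents and each level $y$. The deadline is continuous in $y$ and does not depend on the reports of agents in $S$. The *price* $1/(|S|D(S,y))$ must not increase when $S$ or $y$ grows. The set $S$ is *viable* at level $y$ if all its members have types at least the price.

A union of viable sets is viable. So there is a largest viable set $C(y)$, possibly empty, and it grows with $y$. In the same way, there is a largest set $C_i(y)$ containing $i$ whose members other than $i$ have types at least its price.

Let $k_i(y)$, $D_i(y)$ and $\tau_i(y)=1/(k_i(y)D_i(y))$ be the size, deadline and price of $C_i(y)$. None of them depends on $v_i$. The function $k_i$ is nondecreasing and $\tau_i$ is nonincreasing.

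**Lemma 2.** *We have $C(y)\cup\{i\}\subseteq C_i(y)$. If $v_i\ge\tau_i(y)$, then $C(y)=C_i(y)$. If $v_i<\tau_i(y)$, then $i\notin C(y)$ and*
$$C_i(y)\setminus\{i\}=\{j:v_j\ge\tau_i(y)\}.$$
*In the latter case this set consists of the top $k_i(y)-1$ agents, and $i$ has rank at least $k_i(y)$.*

*Proof.* Adding $i$ to $C(y)$ does not raise the price, which gives the inclusion. If $v_i\ge\tau_i(y)$, then $C_i(y)$ is viable and so equals $C(y)$. If $i\in C(y)$, then $v_i$ is at least the price of $C(y)$, which is at least $\tau_i(y)$. Finally, any agent of type at least $\tau_i(y)$ could be added to $C_i(y)$, so she already belongs to it. ∎

Let $y_i(z)$ be the least level with $\tau_i(y)\le z$, or $\infty$ if there is none, and put $y_i=y_i(v_i)$. Then $i\in C(y)$ exactly when $y\ge y_i$. We will average over levels using the density
$$f_B(y)=2B^2y^{-3}\qquad(y\ge B),$$
which has mean $2B$.

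Now fix a symmetric norm, scaled so that $\|(1,\dots,1)\|=n$. Let $g(j)$ be the norm of a vector with $j$ ones and $n-j$ zeros. Symmetric norms are monotone on nonnegative vectors, so $g$ is nondecreasing. Averaging the vectors with $j$ ones among $j+1$ fixed coordinates shows that $g(j)/j$ is nonincreasing. In particular, $g(j)\ge j$.

Put $h(j)=j$ for Sum-Delay, and $h(j)=g(j)+j$ for any other norm. Then
$$j\le g(j)\le h(j)\le2g(j),\qquad h(j)+1\le h(j+1)\le\tfrac{j+1}{j}\,h(j). \tag{2}$$
Write $h_k=h(n-k+1)$, and define
$$b_k=\frac{h_k}{kv_{(k)}}\ \text{ if }kv_{(k)}\ge1,\qquad b_k=\infty\ \text{ otherwise}.$$
For Sum-Delay, $b_k$ is the total delay of the best outcome with $k$ payers, counting one extra waiting agent.

> **Cost Sharing with Random Level (CSRL)**
>
> Strategy-proofness: Yes. Individual rationality: Yes. Ex post budget balance: Yes.
>
> - Use the deadline rule $D(S,y)=\min\{1,\,y/h_{|S|}\}$ for levels $y>0$.
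> - Let $B=\min_kb_k$. This is the least level with $C(y)\ne\emptyset$. If $B=\infty$, do not buy.
> - Let $q=\varphi(B)$, where $\varphi(y)=e^{-2y/(n+1)}$.
> - Let $p_i$ be $q$ times the expected share of agent $i$ when $Y$ has density $f_B$ and $C(Y)$ splits the cost equally.
> - Implement $q$ and $p$ by Lemma 1.

Let $B_i$ be the value of $B$ when agent $i$ reports $0$. Then $B=\min\{y_i,B_i\}$. Call $i$ *decisive* if $y_i<B_i$.

**Lemma 3.** *CSRL is valid. If $B<\infty$, the quantity $\ell_i=q-x_i$ satisfies*
$$\ell_i\le\int_B^{y_i}D_i(y)f_B(y)\,dy\qquad\text{if $i$ is not decisive}, \tag{3}$$
$$\ell_i\le\frac2{n+1}\int_B^{B_i}\mathbf 1[D_i(y)<1]\,dy\qquad\text{if $i$ is decisive}. \tag{4}$$

*Proof.* Fix $i$ and $v_{-i}$. By Lemma 2, $p(z)=P(y_i(z))$, where $P(\infty)=0$ and
$$P(y)=\begin{cases}\varphi(B_i)\displaystyle\int_y^\infty \frac{f_{B_i}(u)}{k_i(u)}\,du,& y\ge B_i,\\[3mm] \varphi(y)s(y),& y<B_i,\end{cases}\qquad s(y)=\int_y^\infty\frac{f_y(u)}{k_i(u)}\,du .$$
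The function $P$ is locally Lipschitz and tends to $0$ at infinity. Hence $p(z)=\int-P'(y)\,\mathbf 1[z\ge\tau_i(y)]\,dy$, and
$$M(z)=\int_{y_i(z)}^\infty\mu(y)\,dy,\qquad\text{where }\mu=-P'/\tau_i .$$

For $y>B_i$ we get $\mu(y)=\varphi(B_i)f_{B_i}(y)D_i(y)$.

For $y<B_i$, write $k=k_i(y)$, $D=D_i(y)$ and $\theta=1-ks(y)\in[0,1)$. Almost everywhere $-s'(y)=2\theta/(ky)$, so
$$\mu(y)=2\varphi(y)D\Bigl(\frac{1-\theta}{n+1}+\frac\theta y\Bigr).$$
Thus $\mu\ge0$ in both ranges, and $p$ is nondecreasing. For $y<B_i$, define
$$e(y)=-\varphi'(y)-\mu(y)=2\varphi(y)\Bigl(\frac{1-D+D\theta}{n+1}-\frac{D\theta}y\Bigr).$$
The key step is to show that
$$0\le e(y)\le\frac2{n+1}\,\mathbf 1[D<1]. \tag{5}$$

This is clear if $\theta=0$. Suppose $\theta>0$, so that $k'=\max_uk_i(u)$ exceeds $k$. Then $y<h_{k'}$. Otherwise, sets of size $k'$ would already have their lowest price $1/k'$ at level $y$, giving $k\ge k'$. Therefore $D=y/h_k<1$, which gives the upper bound in (5).

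By (2), $k'-k\le h_k-h_{k'}\le h_k-y$ and $k+h_k\ge n+1$. Also $s(y)\ge1/k'$, which means $k\theta\le(k'-k)(1-\theta)$. Together these give
$$(n+1)\theta\le k\theta+h_k\theta\le(h_k-y)(1-\theta)+h_k\theta=h_k(1-D+D\theta).$$
Since $D/y=1/h_k$, this is the lower bound in (5).

Finally, $q(z)-M(z)=\sigma(y_i(z))$, where $\sigma(y)=\varphi(\min\{y,B_i\})-\int_y^\infty\mu$. We have $\sigma(B_i)\ge0$ because $D_i\le1$; if $B_i=\infty$, then $\sigma(B_i)=0$. Moreover,
$$\sigma(y)-\sigma(B_i)=\int_{B_i}^y\mu\quad(y\ge B_i),\qquad\sigma(y)-\sigma(B_i)=\int_y^{B_i}e\quad(y<B_i).$$
So $\sigma$ is smallest at $B_i$ and is nonnegative, and Lemma 1 applies. It also follows that $\ell_i\le\sigma(y_i)-\sigma(B_i)$, which gives (3) and (4). ∎

**Theorem 2.** *For every symmetric norm and every profile, CSRL satisfies*
$$\mathbb E\|t\|\le22\min_{2\le k\le n}b_k .$$

*Proof.* Fix $k\ge2$ with $b_k<\infty$, and note that $B\le b_k$. By construction,
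$$\mathbb E\|t\|=(1-q)n+\|\ell\|.$$
For $2\le m\le n$, (2) gives
$$\gamma_m:=\frac{h_{m-1}}{h_m}\cdot\frac m{m-1}\le1+\frac{n+1}{(n-m+1)(m-1)}\le\frac{2n}{n-1}. \tag{6}$$

*Decisive agents and forgone purchases.* If $y\ge h_k$, then the top $k$ agents are viable, so $k_i(y)\ge k$ and $D_i(y)=1$. The integrand in (4) therefore vanishes above $\min\{B_i,h_k\}$.

This minimum is at most $\gamma_kb_k$. Indeed, if $(k-1)v_{(k)}\ge1$, then $B_i\le h_{k-1}/((k-1)v_{(k)})=\gamma_kb_k$. If not, then $h_k=b_k\,kv_{(k)}<b_k\,k/(k-1)$.

So each decisive agent has $\ell_i\le2(\gamma_kb_k-B)/(n+1)$. Also $1-q\le2B/(n+1)$. These two sources contribute at most
$$\frac{2n}{n+1}\gamma_kb_k\le\frac{4n^2}{n^2-1}\,b_k\le\frac{16}3\,b_k .$$

*The other agents.* Let $i$ be the $j$-th agent from the bottom, and put $\rho_j=1+2/j$. Take $y\in[B,y_i)$ and write $m=k_i(y)$ and $D=D_i(y)$. By Lemma 2, $n-m+1\ge j$, and the top $m-1$ agents have types at least $1/(mD)$. In particular, $D\le y/h_m\le y/h(j)$.

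We split the integral (3) according to the first of the following cases that applies. For each case we bound the norm of the resulting vector.

*Case 1: $m\le n/2+1$.* Then $h_m\ge n/2$ and $D\le2y/n$. At level $y$ these entries have norm at most $2y$. After integrating against $f_B$, they contribute at most $4B$.

*Case 2: $D>2/3$.* Then $g(j)\le h(j)<3y/2$. Apply this to the largest such $j$, and use $D\le1$. At level $y$ these entries have norm at most $3y/2$, so they contribute at most $3B$.

*Case 3: $\rho_jy<y_i$.* Here $m-1\ge(n+1)/2$, so $m\ge3$, and $D\le2/3$. Thus $(m-1)v_{(m-1)}\ge(m-1)/(mD)\ge1$. By (6),
$$b_{m-1}\le\gamma_my\le\rho_jy .$$
Hence $|C(\rho_jy)|\ge m-1$, while $i\notin C(\rho_jy)$.

Let $R(u)$ be the vector that equals $u/h(n-|C(u)|)$ outside $C(u)$ and $0$ on $C(u)$. Then $\|R(u)\|\le u$ and $D\le R_i(\rho_jy)/\rho_j$. Substituting $u=\rho_jy$,
$$\int_B^\infty\frac{R_i(\rho_jy)}{\rho_j}f_B(y)\,dy=\rho_j\int_{\rho_jB}^\infty R_i(u)f_B(u)\,du\le3\int_B^\infty R_i(u)f_B(u)\,du .$$
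This case contributes at most $6B$.

*Case 4: $y_i/\rho_j\le y<y_i$.* The integral of $yf_B(y)$ over the part of this interval above $B$ is at most $2B(1-1/\rho_j)=4B/(j+2)$. So the entry of agent $i$ is at most $a_j=4B/((j+2)h(j))$.

The sequence $a_j$ is decreasing, so it is a nonnegative combination of indicator vectors of initial segments. The triangle inequality gives
$$\|a\|\le\sum_ja_j\bigl(g(j)-g(j-1)\bigr)\le\sum_j\frac{a_jg(j)}j\le\sum_{j\ge1}\frac{4B}{j(j+2)}=3B .$$

The four cases total $16B$, and $16+16/3<22$. ∎

**Corollary 1.** *CSRL is $44$-competitive in Sum-Delay, and $88$-competitive in any given symmetric norm, against every deadline outcome that satisfies two conditions:*

- *There is at least one free rider.*
- *There are at least two payers, or else all types are at most $1$.*

*Proof.* An outcome with $k$ payers and deadline $d$ has norm $g(n-k)d$. For $2\le k\le n-1$, (2) gives $b_k\le h(n-k+1)d\le2h(n-k)d$. Now apply Theorem 2, using $h=g$ for Sum-Delay and $h\le2g$ in general. If $k=1$ and all types are at most $1$, then $d=1$. The outcome then has norm at least $n-1$, and no outcome has norm above $n$. ∎

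The corollary applies in particular to CSOD. With Theorem 1, it shows that the optimal Sum-Delay ratio on profiles in $[0,1]^n$ with a free rider is $\Theta(1)$ for valid mechanisms and $\Theta(n)$ for universally truthful ones.

## 5 Prior-Free Settings with Social Cost

In this section all types and reports lie in $[0,1]$. Let $T_k=\sum_{l>k}v_{(l)}$ and $T(S)=\sum_{j\notin S}v_j$. The least Social-Cost among all deadline outcomes and the option of not buying is
$$W=\min\Bigl\{T_0,\ \min_{k:\,kv_{(k)}\ge1}\Bigl(1+\frac{T_k}{kv_{(k)}}\Bigr)\Bigr\}.$$

**Example 2.** Give the top $\lceil\ln n\rceil$ agents type $1$, and let $v_{(l)}=1/(2l)$ for the others. CS excludes all the others and has Social-Cost $\Omega(\log n)$, whereas $W=O(1)$.

Declining to buy can now be very costly, because a few agents may hold most of the value. We therefore mix CS with procedures that have short deadlines, and use the time that those procedures leave unsold.

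> **Cost Sharing with Short-Deadline Backup (CSSB)**
>
> Strategy-proofness: Yes. Individual rationality: Yes. Ex post budget balance: Yes.
>
> - Let $\delta=1/18$. For levels $y\ge1$, use the deadline rule
> $$D(S,y)=\min\bigl\{2\delta,\ \delta(1+y/|S|),\ y/T(S)\bigr\},\qquad\text{where }y/0=\infty.$$
> - Let $A$ be the least level $y$ at which $C(y)\neq\emptyset$ or $y\ge1+\delta T_0$.
> - Let $L$ be the Social-Cost of CS if CS buys, and $\infty$ otherwise. Let $B=\min\{A,L\}$.
> - Let $Y$ have density $f_B$. If $Y<A$, the payers of CS split the cost equally. If $Y\ge A$, then $C(Y)$ splits it equally, or nothing is bought if $C(Y)=\emptyset$.
> - Implement the resulting purchase probability and expected shares by Lemma 1.

This is a deadline rule, because $|S|D(S,y)$ is nondecreasing in $S$ and $y$.

Fix $i$ and $v_{-i}$. Write $A(z)$ and $B(z)$ for the values when $i$ reports $z$, and put $\lambda(z)=(B(z)/A(z))^2$, the probability that $Y\ge A(z)$. Define $a(z)$ like $A(z)$, but counting only viable sets that exclude $i$. Then $a$ is nondecreasing and
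$$A(z)=\min\{a(z),y_i(z)\}.$$

CS corresponds to the deadline rule $D\equiv1$, so Lemma 2 applies to it as well. Agent $i$ pays under CS exactly when $z\ge z_0=1/k_0$, where $k_0$ depends only on $v_{-i}$. For these reports, $L$ takes a constant value $L_i$. For all reports, $L\ge L_i$. Prices under the rule of CSSB are at least the CS prices, so $k_i(y)\le k_0$, and $p(z)=0$ for $z<z_0$. For $z\ge z_0$,
$$p(z)=\frac{1-\lambda(z)}{k_0}+B(z)^2\,\Gamma_i(y_i(z)),\qquad\Gamma_i(y)=\int_y^\infty\frac{2\,du}{u^3k_i(u)}. \tag{7}$$

The term $y/|S|$ in the deadline rule limits the influence of any one agent.

**Lemma 4.** *For all $z,z'\in[0,1]$, we have $A(z')\le a(z')\le3A(z)$.*

*Proof.* Changing the report raises each $T(S)$ by at most $1$. Deadlines are at most $2\delta$, so a set that excludes $i$ and was viable at level $y$ is viable at level $y+2\delta$ after the change. The quantity $1+\delta T_0$ rises by at most $\delta$. Thus $a(z')\le a(z)+2\delta\le3a(z)$.

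It remains to show that $a(z')\le3y$ when $y=y_i(z)$ is finite. Let $m=k_i(y)$, $D=D_i(y)$ and $T=T(C_i(y))$. Then $DT\le y$. Since $\tau_i(y)\le1$, we also have $m\ge1/D\ge9$.

Under report $z'$, the set $C_i(y)\setminus\{i\}$ is viable at level $2y$ provided that
$$mD\le\frac{2y(m-1)}{T+1}\qquad\text{and}\qquad mD\le\delta\bigl(m-1+\min\{m-1,2y\}\bigr).$$
The first inequality holds because $D(T+1)\le10y/9$ and $m/(m-1)\le9/8$. The second holds if $2y\le m-1$, since $mD\le\delta(m+y)$ and $y\ge1$. It also holds if $D\le\delta$.

In the remaining case, $m<2y+1$ and $T<y/\delta$. The total of all reports is at most $m+T$, so $a(z')\le1+\delta(m+T)\le3y$. ∎

**Lemma 5.** *CSSB is valid.*

*Proof.* Regard (7) as a continuous function of $a=a(z)$ and $y=y_i(z)$. Both of its terms are nondecreasing in $a$. It is nonincreasing in $y$ on each of three ranges:

- For $y\ge a$, only $\Gamma_i(y)$ changes.
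- For $L_i\le y\le a$, the derivative is $2L_i^2y^{-3}(1/k_0-1/k_i(y))\le0$ almost everywhere.
- For $y\le\min\{a,L_i\}$, the function is the mean of the nonincreasing function $1/k_i$ under $f_y$.

Hence $p$ is nondecreasing in $z$.

For $z<z_0$ we have $M(z)=0$. Now take $z\ge z_0$, and put $\bar B=\min\{a(z),L_i\}$ and $\bar\lambda=(\bar B/a(z))^2$. For all $u\le z$,
$$p(u)\le(1-\bar\lambda)\frac{\mathbf 1[u\ge z_0]}{k_0}+\bar B^2\,\Gamma_i(y_i(u)).$$
The right side is a mixture of steps, and $1/(k_i\tau_i)=D_i\le2\delta$. Therefore
$$M(z)\le1-\bar\lambda+2\delta\bigl(\bar B/y_i(z)\bigr)^2 .$$
If $a(z)\le y_i(z)$, this is at most $\Pr[Y<A(z)]+\Pr[Y\ge y_i(z)]\le q(z)$. Otherwise $q(z)=1$, and Lemma 4 gives $M(z)\le1-\bar\lambda+18\delta\bar\lambda=1$. So Lemma 1 applies. ∎

**Theorem 3.** *There is an absolute constant $c$ such that, on every profile in $[0,1]^n$, the expected Social-Cost of CSSB is at most $cW$.*

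*Proof.* By individual rationality and budget balance, the expected Social-Cost is at most $T_0$. We may therefore assume that $W=1+T_k/R$, where $R=kv_{(k)}\ge1$.

If $R\ge18$, the top $k$ agents are viable at level $W$, so $A\le W$. If $R<18$, then $L\le1+T_k\le18W$. In both cases $1\le B\le18W$. We show that the expected Social-Cost is at most $743B$.

*Step 1: negligible agents.* Call $i$ *negligible* if $v_i<z_0$ and $L_i<3B$. Let $i$ be the highest-ranked such agent. By Lemma 2, all other negligible agents lie outside the CS coalition that she would join. So the negligible agents have total type at most $v_i+L_i-1<3B$, and they contribute at most $3B$.

Every other agent $i$ is of one of two kinds:

- $v_i\ge z_0$, and so $L_i=L$.
- $v_i<z_0$ and $L_i\ge3B$. Then $L>B$, so $B=A$. Lemma 4 gives $\lambda(z)=1$ for all $z\ge z_0$.

For both kinds, Lemma 4 gives $B(z)\le3B$ for all $z\ge z_0$.

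*Step 2: forgone purchases.* By Lemma 1, $\mathbb Et_i=\sup_z\,(1-q(z)+M(z)-M(v_i))$. We claim that every non-negligible agent satisfies
$$\mathbb Et_i\le\frac{3B}{\delta T_0}+M(1)-M(v_i). \tag{8}$$
This is clear if $q(z)=1$ for all $z$. If $q(z)<1$ for some $z$, then no set is viable at level $A(z)$ under that report. Hence $A(z)\ge1+\delta(T_0-1)\ge\delta T_0$. By Lemma 4, $A(u)\ge\delta T_0/3$ for every report $u$.

If $B=A$, the right side of (8) is then at least $1$. Otherwise $i$ is of the first kind and $L_i=B$. For $u\ge z_0$,
$$1-q(u)\le\lambda(u)\le\frac{B(u)}{A(u)}\le\frac{3B}{\delta T_0}.$$
For $u<z_0$, we have $M(u)=0$ and $M(v_i)\ge p(z_0)/z_0\ge1-\lambda(z_0)$. This proves (8). Weighted by $v_i$ and summed, the first term of (8) contributes at most $54B$.

*Step 3: time that is offered but not bought.* For a non-negligible agent and $u\ge v_i$, (7) and Step 1 give
$$p(u)\le E_i+18B^2\int_1^{y_i}\frac{\mathbf 1[u\ge\tau_i(y)]}{y^3k_i(y)}\,dy,\qquad E_i=\frac{\mathbf 1[v_i\ge z_0]}{k_0}+9B^2\Gamma_i(y_i).$$
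The first term of $E_i$ is the agent's CS share. The second is nine times her expected share from the event $Y\ge A$. Hence $\sum_iE_i\le10$.

Substitute this bound into (1), with $z=v_i$ and $z'=1$, and sum over the non-negligible agents. We get
$$\sum_iv_i\bigl(M(1)-M(v_i)\bigr)\le10+18B^2\int_1^\infty\frac{Z(y)}{y^3}\,dy,\qquad Z(y)=\sum_{i:\,v_i<\tau_i(y)\le1}v_iD_i(y). \tag{9}$$
By Lemma 4, $Z(y)=0$ for $y<A/3$.

*Step 4: bounding $Z$.* Consider an agent counted in $Z(y)$, and write $m=k_i(y)\ge9$ and $D=D_i(y)$. She has rank at least $m$, and $v_iD<1/m$. By Lemma 2, $T(C_i(y))=T_{m-1}-v_i$. Therefore
$$DT_{m-1}\le y+1/m\le2y. \tag{10}$$

First consider the agents with $D>\delta/2$. Applying (10) to the smallest $m$ among them shows that their total type is at most $4y/\delta$. Since $D\le2\delta$, they contribute at most $8y$ to $Z(y)$.

Put each remaining agent in group $r\ge3$, where $2^r\le m<2^{r+1}$. In one group, at most $2^r$ agents have rank below $2^{r+1}$, and each contributes less than $2^{-r}$. The others have total type at most $T_{2^{r+1}-1}$, so by (10) they contribute at most $2y$. Each group thus contributes at most $3y$.

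Let $\eta_r$ be the least level at which $C$ has at least $2^r-1$ members. Suppose group $r$ is nonempty at level $y$, and take one of its agents. By (10) and $D\le\delta/2$, the top $m-1$ agents are viable at level $y(m+1)/(m-1)$. Hence $y\ge(1-2^{1-r})\eta_r$.

If in addition $y\ge\eta_r$, then $2^r\le|C(y)|+1\le m<2^{r+1}$. For a given $y$, this holds for at most one $r$. So
$$Z(y)\le11y+3y\sum_{r\ge3}\mathbf 1\bigl[(1-2^{1-r})\eta_r\le y<\eta_r\bigr].$$
Integrating over $y\ge A/3$,
$$\int_1^\infty\frac{Z(y)}{y^3}\,dy\le\frac3A\Bigl(11+3\sum_{r\ge3}2^{1-r}\Bigr)=\frac{37.5}A .$$
Since $B\le A$, the right side of (9) is at most $10+675B$.

Adding the purchase cost, the total is at most $1+3B+54B+10+675B\le743B$. ∎

## 6 Settings with Prior Distributions

Now let the types be i.i.d. from an arbitrary distribution on $[0,1]$. Our mechanisms are unchanged and do not know this distribution.

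For $0<\varepsilon<1$, a *competitor* is a Bayesian incentive compatible and interim individually rational mechanism, which may depend on the prior. It releases nothing unless it buys. Its expected revenue must be at least $1+\varepsilon$ times its purchase probability, but it need not balance the budget ex post. For either objective, let $\mathrm{OPT}_\varepsilon$ be the infimum of the expected objective over all competitors.

**Theorem 4.** *For every $n\ge2$, every i.i.d. prior on $[0,1]$ and every $0<\varepsilon<1$:*

- *(a) CSRL has expected Sum-Delay at most $208\,\mathrm{OPT}_\varepsilon/\varepsilon+22$. If $\Pr[v_i=0]\ge1/n$, it is at most $384\,\mathrm{OPT}_\varepsilon/\varepsilon$.*
- *(b) CSSB has expected Social-Cost $O(\mathrm{OPT}_\varepsilon/\varepsilon)$, with an absolute implied constant.*

*Conversely, for each $\varepsilon$ there are an $n$ and a prior with $\Pr[v_i=0]=1/n$ under which every valid mechanism has expected Sum-Delay at least $\mathrm{OPT}_\varepsilon/(8\varepsilon)$.*

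*Proof.* Fix a competitor with expected objective $V$ and purchase probability $Q$. Let $w(v)=1$ in (a) and $w(v)=v$ in (b). For a price $\pi\in[0,1]$, put
$$r(\pi)=n\pi\Pr[v\ge\pi],\qquad\Lambda(\pi)=n\,\mathbb E\bigl[w(v)\mathbf 1[v<\pi]\bigr].$$

*Suppose $Q<1-\varepsilon/4$.* In (a), $V\ge\varepsilon n/4$, while every mechanism has Sum-Delay at most $n$.

In (b), CSSB costs at most $\Phi=\mathbb ET_0$ in expectation. Since $e^{-v}\le1-v/2$ on $[0,1]$,
$$V\ge\mathbb E\min\{1,T_0\}\ge1-\mathbb Ee^{-T_0}\ge1-e^{-\Phi/2}\ge\tfrac13\min\{1,\Phi\}.$$
This settles the case $\Phi\le1$. For $\Phi>1$, put $x=(1-Q)\Phi$. Since $\operatorname{Var}T_0\le\Phi$, Cauchy–Schwarz gives
$$V\ge\mathbb E\bigl[T_0\mathbf 1[\text{not bought}]\bigr]\ge x-\sqrt x\ge(x-1)/2 .$$
As $V\ge1/3$, we get $x\le5V$ and so $\Phi\le20V/\varepsilon$.

*Suppose $Q\ge1-\varepsilon/4$.* By Myerson's characterization [12], each agent's interim time $x_i(v)\in[0,1]$ is nondecreasing, and her interim payment is at most $\int_{[0,v]}\pi\,dx_i(\pi)$. Let $\nu$ be the average of the measures $dx_i$. It has mass at most $1$, and
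$$\int r\,d\nu\ge(1+\varepsilon)Q\ge1+\varepsilon/2,\qquad\int\Lambda\,d\nu\le V.$$
So $\int(r-1)\,d\nu\ge\varepsilon/2$. Prices with $r-1\le\varepsilon/4$ contribute at most $\varepsilon/4$ to this integral. By averaging over the other prices, some $\pi$ satisfies
$$r-1>\varepsilon/4\qquad\text{and}\qquad\frac{\Lambda}{r-1}\le\frac{4V}\varepsilon. \tag{11}$$

Fix this price. Let $G=\Pr[v<\pi]$, and let $N$ be the number of agents with type at least $\pi$. Call a profile *good* if $\pi N\ge(1+r)/2$. Good profiles have $Nv_{(N)}>1$, and so $N\ge2$. The variable $\pi N$ has mean $r$ and variance $\pi Gr$, so Chebyshev's inequality gives
$$\Pr[\text{bad}]\le\frac{4\pi Gr}{(r-1)^2}. \tag{12}$$

*Part (a).* Here $\Lambda=nG$. By Theorem 2 with $k=N$, good profiles contribute at most $44(\Lambda+1)/(1+r)$. We claim that $\Pr[\text{bad}]\le8G/(r-1)$.

- If $\pi\le r-1$, this follows from (12), because $\pi r/(r-1)\le2$.
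- If $\pi>r-1$ and $G\ge1/2$, the claimed bound exceeds $1$.
- If $\pi>r-1$ and $G<1/2$, then $n=r/(\pi(1-G))\le4/(r-1)$. A bad profile must have some type below $\pi$, which has probability at most $nG$.

Bad profiles therefore contribute at most $8\Lambda/(r-1)$. The total is at most $52\Lambda/(r-1)+22$. If $\Pr[v=0]\ge1/n$, then $\Lambda\ge1$ and the total is at most $96\Lambda/(r-1)$. Now apply (11).

*Part (b).* By Theorem 3, it is enough to bound $\mathbb EW$. Let $T$ be the total of the types below $\pi$, so that $\mathbb ET=\Lambda$. On good profiles, $W\le1+2T/(1+r)$.

On every profile, $W$ is at most the Social-Cost of CS. An agent of rank $l$ whom CS excludes has type below $1/l$. Hence $W\le2+\ln(1/\pi)+T$.

By (11) and (12), $\Pr[\text{bad}]\le\min\{1,80\pi/\varepsilon^2\}\le9\sqrt\pi/\varepsilon$. So $\Pr[\text{bad}]\ln(1/\pi)\le9/\varepsilon$.

Given that one fixed agent has type below $\pi$, the variable $\pi N$ has mean at least $r-1$ and variance at most $r$. By Chebyshev's inequality, the conditional probability of a bad profile is $O(1/r)$. Thus $\mathbb E[T\mathbf 1[\text{bad}]]=O(\Lambda/r)$.

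Altogether, $\mathbb EW=O(1/\varepsilon+\Lambda/r)$. This is $O(V/\varepsilon)$, by (11) and $V\ge Q\ge3/4$.

*The converse.* Let $n=\lceil1/\varepsilon\rceil+1$. Each type is $0$ with probability $1/n$, and $a=(1+\varepsilon)/(n-1)$ otherwise. Always buying and posting the price $a$ is a competitor with expected Sum-Delay $1$.

At least two types are $0$ with probability at least $1-1/e-1/2>1/8$. The types then sum to less than $1$, so no valid mechanism buys. Every valid mechanism therefore has expected Sum-Delay at least $n/8\ge1/(8\varepsilon)$. ∎

## 7 Conclusions and Future Work

Under exact budget balance and without a prior, the best deadline can be matched within a constant factor. For symmetric norms of the delays, this holds against outcomes with at least two payers and one free rider. For social cost, it holds whenever no valuation exceeds the cost. For total delay, strategy-proofness in expectation is essential, since universally truthful mechanisms lose a linear factor.

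The constants have not been optimized. The proof of Theorem 3 gives $c=743\cdot18$, so its advantage over serial cost sharing is only asymptotic. For Max-Delay, and for Sum-Delay against CSOD when half of the agents free ride, the constants of [8] remain better than ours.

Three questions are left open. What is the optimal constant for Sum-Delay? Can a deterministic mechanism achieve Theorem 3? Can one compete on every profile with schedules that use several release times, when the payers have no financial margin?

## References

1. N. Chen, N. Gravin, P. Lu. Optimal competitive auctions. STOC 2014.
2. S. Dobzinski, S. Dughmi. On the power of randomization in algorithmic mechanism design. FOCS 2009.
3. S. Dobzinski, A. Mehta, T. Roughgarden, M. Sundararajan. Is Shapley cost sharing optimal? SAGT 2008.
4. A. Fiat, A. Goldberg, J. Hartline, A. Karlin. Competitive generalized auctions. STOC 2002.
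5. H. Fu, B. Lucier, B. Sivan, V. Syrgkanis. Cost-recovering Bayesian algorithmic mechanism design. EC 2013.
6. A. Goldberg, J. Hartline. Competitiveness via consensus. SODA 2003.
7. M. Guo, D. Goel, G. Wang, Y. Yang, M. A. Babar. Cost sharing public project with minimum release delay. arXiv:2305.11657, 2023.
8. M. Guo, Y. Yang, M. A. Babar. Cost sharing security information with minimal release delay. arXiv:2006.14177, 2020.
9. J. Hartline, T. Roughgarden. Optimal mechanism design and money burning. STOC 2008.
10. H. Moulin. Serial cost-sharing of excludable public goods. Review of Economic Studies 61, 1994.
11. H. Moulin, S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. Economic Theory 18, 2001.
12. R. Myerson. Optimal auction design. Mathematics of Operations Research 6, 1981.
13. T. Roughgarden, M. Sundararajan. Quantifying inefficiency in cost-sharing mechanisms. Journal of the ACM 56, 2009.
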